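# Beyond High Temperature: Learning Spin Glasses of Every Order at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of $n$ spins with interactions of order $t$ has about $n^t$ parameters, so one hopes to learn it to total variation $\varepsilon$ from about $n^t/\varepsilon^2$ samples. For spin glasses, efficient algorithms were known to reach this rate only at order two and high temperature. For the Sherrington–Kirkpatrick model at low temperature, the best bound was $\tilde O(n^9/\varepsilon^8)$. We give a polynomial-time algorithm that uses $(n^t/\varepsilon^2)^{1+o(1)}$ samples at every fixed order and every fixed temperature, with a guarantee in KL divergence. When the local fields and the Hessian of the energy are bounded, it uses $O(n^t/\varepsilon^2)$ samples, which is minimax optimal. As in recent work on alignment, we treat the task as distribution learning from pairwise comparisons. The new ingredient is logistic regression with random complex weights, which cancels bias to high order and remains efficiently solvable. No mixing assumption or functional inequality is imposed.

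## 1 Introduction

An order-$t$ spin model is a distribution on $\{\pm1\}^n$ of the form
$$\pi_H(x)\propto e^{H(x)},\qquad H(x)=\sum_{1\le |A|\le t}\theta_A\,x^A,\qquad x^A=\prod_{i\in A}x_i. \tag{1}$$
Independent Gaussian coefficients of variance $\beta^2n^{1-|A|}$ give the mean-field spin glasses at inverse temperature $\beta$. The pairwise case is the Sherrington–Kirkpatrick (SK) model. Given independent samples from $\pi_H$, we want to output a model that is close to it as a distribution.

For $t=2$, the minimax sample complexity in total variation (TV) is $\Theta(n^2/\varepsilon^2)$, attained by exhaustive search [1]. Daskalakis, Kandiros and Yao [2] ask what can be achieved in polynomial time. For the SK model they obtain $\tilde O(n^2/\varepsilon^2)$ when $\beta<1/4$, and $\tilde O(n^4/\varepsilon^2)$ when $\beta<0.295$. Both proofs use a modified log-Sobolev inequality. At lower temperatures, and for dense models of higher order, the known route is to estimate all coefficients and add up their errors [3, 4, 5]. This loses large powers of $n$.

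The difficulty at low temperature is that the data may never visit parts of the cube. Small errors in many coefficients can add up there and create a spurious mode that carries most of the learned distribution. This leads to our question.

> *Can spin glasses of any order be learned in polynomial time, at any temperature, from a number of samples proportional to the number of parameters?*

**Table 1.** Samples used by polynomial-time algorithms to reach TV error $\varepsilon$, for fixed $t$ and $\beta$. The earlier SK bounds are as reported in [2].

| Model | Earlier bound | This paper |
|---|---|---|
| SK, $1/4\le\beta<0.295$ | $\tilde O(n^4/\varepsilon^2)$ [2] | $(n^2/\varepsilon^2)^{1+o(1)}$ |
| SK, any $\beta$ | $\tilde O(n^9/\varepsilon^8)$ [4, 5] | $(n^2/\varepsilon^2)^{1+o(1)}$ |
| Spin glass of order $t\ge3$, any $\beta$ | $\mathrm{poly}(n^t,1/\varepsilon)$ [5] | $(n^t/\varepsilon^2)^{1+o(1)}$ |
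| Bounded width, order $t\ge3$ | $\mathrm{poly}(n^t,1/\varepsilon)$ [3] | $O(n^t/\varepsilon^2)$ |

Our approach resembles the framework of Yun et al. [6] for aligning language models. They model preferences as Bradley–Terry comparisons whose scores are the probabilities of the target distribution. Logistic regression then learns the distribution without its normalizing constant. They obtain a fast rate by writing the KL divergence through the second-order quantity $r-1-\ln r$ [7].

Both steps have analogues here, because a sample from (1) is the winner of $n$ such comparisons. Their bound cannot be used directly, however. It is exponential in the range of the log-probabilities, which is of order $n$, and it pays a worst-case coverage coefficient.

**Our contributions.** We avoid both costs by making the estimated log-odds nearly unbiased.

- **Debiased regression** (Section 3). We give an efficient estimator for logistic regression whose error is asymptotically linear in every direction, provided the leverage of each observation is polynomially small.
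- **Coverage** (Section 4). At any temperature, the value of a low-degree polynomial at *any* configuration is controlled by its mean square under $\pi_H$, with the same power of $n$ as for the uniform distribution.
- **Upper bound** (Section 4). From $m$ samples we obtain error $n^t/m$ in both forward and reverse KL divergence, up to a subpolynomial factor for spin glasses.
- **Lower bounds** (Section 5). This rate is minimax optimal. In expected KL divergence, it is also optimal up to a subpolynomial factor for Gaussian spin glasses at each temperature.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

**Notation.** Fix $t\ge2$, let $n\ge t$, and write $\pi=\pi_H$. For a function $f$ on the cube, let
$$\partial_if(x)=\tfrac12\big(f(x)|_{x_i=1}-f(x)|_{x_i=-1}\big),\qquad \partial_A=\prod_{i\in A}\partial_i .$$
The local field is $h_i=\partial_iH$, a polynomial of degree at most $t-1$ that does not depend on $x_i$. The Hessian is $J_{ij}(x)=\partial_i\partial_jH(x)$. The *width* of $H$ is $\max_i\sum_{A\ni i}|\theta_A|$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

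**Samples as comparisons.** Let $x^{\oplus i}$ be $x$ with spin $i$ flipped. Given the other spins, a sample chooses $x$ over $x^{\oplus i}$ with probability
$$\frac{\pi(x)}{\pi(x)+\pi(x^{\oplus i})}=\frac{1+x_i\tanh h_i(x)}2. \tag{2}$$
This is the preference model of [6] with exponent one. Its residual is $\xi_i=x_i-\tanh h_i$, with conditional variance $\sigma_i^2=\operatorname{sech}^2h_i$.

**Theoretical setup.** We make two assumptions.

**Assumption 1 (Smoothness).** $\|J(x)\|\le L$ for all $x$.

**Assumption 2 (Local fields).** $\pi(\max_i|h_i(x)|>\lambda)\le\eta$.

The algorithm knows $t$ and $\lambda$. Put $\Lambda=2(1+L)e^\lambda$. We write $a\lesssim b$ if $a\le\Lambda^{C}b$ for some $C$ that depends only on $t$.

**Which models satisfy the assumptions?** A model of width $\beta$ does, with $L=t\beta$, $\lambda=\beta$ and $\eta=0$. Spin glasses have width of order $n^{(t-1)/2}$, but they also qualify.

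**Proposition 3.** *Let $H=H_0+\sum_{1\le|A|\le t}\theta_Ax^A$. Suppose $H_0$ is deterministic, of order at most $t$ and width at most $\beta$. Suppose the $\theta_A$ are independent, centered and sub-Gaussian with variance proxy $\beta^2n^{1-|A|}$. For $\delta,\eta\in(0,\frac12]$, with probability at least $1-\delta$ both assumptions hold with*
$$L=C\sqrt{\ln(2/\delta)},\qquad \lambda=C\sqrt{\ln(n/(\delta\eta))},\qquad C=C(t,\beta).$$

## 3 Debiased Regression from Comparisons

We first study logistic regression with a fixed design $\psi_1,\dots,\psi_m\in\mathbb R^d$. The labels $y_s\in\{\pm1\}$ are independent with means $\tanh h_s$, where $h_s=\psi_s^\top\theta$ and $|h_s|\le\lambda$. Write
$$\xi_s=y_s-\tanh h_s,\qquad \sigma_s^2=\operatorname{sech}^2h_s,\qquad \mathcal I=\sum_s\sigma_s^2\psi_s\psi_s^\top .$$

**Complex weights.** Set $K=8t$ and $N=(K+1)^K$. Let $\omega_1,\dots,\omega_N$ be the roots of $\omega^N=-1$. Define a random variable $W$ by
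$$\Pr(W=w_j)=|w_j|^{-2},\qquad w_j=\tfrac N2(1-\omega_j).$$
Lemma 9 shows that this is a probability distribution and that
$$\mathbb EW=1,\qquad \mathbb EW^k=0\ \ (2\le k\le N),\qquad 1\le|W|\le N,\qquad \operatorname{Re}W=|W|^2/N. \tag{3}$$

**The estimator.** We multiply each term of the likelihood equation by an independent copy of $W$. We also modify the link far from the true fields, so that the equation is globally well behaved. Define the smooth clipping maps
$$c_b(u)=\int_0^u\min\{1,(2-|z|/b)_+\}\,dz,\qquad \chi(u+\mathrm iv)=c_{\lambda+1}(u)+\mathrm i\,c_a(v),\qquad a=\frac1{8N}.$$
With $\mu_0=\operatorname{sech}^2(2\lambda+2)/(2N)$ and $M=4N^2/\mu_0$, put
$$G_w(\zeta)=w\tanh\chi(\zeta)+M(\zeta-\chi(\zeta)).$$
Draw $W_1,\dots,W_m$ independently of the data, and let $\hat\theta\in\mathbb C^d$ solve
$$\sum_{s=1}^m\big(G_{W_s}(\psi_s^\top\hat\theta)-W_sy_s\big)\psi_s=0. \tag{4}$$
Since the weights have positive real part, the left side is strongly monotone in $\hat\theta$ (Lemma 10). When the design has full rank, (4) therefore has a unique solution, and a gradient-type iteration finds it.

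**Convergence guarantee.**

**Theorem 4.** *There is $C=C(t)$ for which the following holds. Suppose $m\ge\Lambda^C$, $\mathcal I$ is invertible, and $\max_s\psi_s^\top\mathcal I^{-1}\psi_s\le\ell$ for some $\ell\in[1/m,\,m^{-1/(2t)}]$. Then for all $v\in\mathbb R^d$ and $q\ge2$,*
$$\Big\|v^\top\Big(\hat\theta-\theta-\mathcal I^{-1}\sum_sW_s\xi_s\psi_s\Big)\Big\|_q\lesssim q\sqrt\ell\,\sqrt{v^\top\mathcal I^{-1}v}.$$

**Why use complex weights?** The bias of maximum likelihood comes from terms in which an observation meets itself, such as $\xi_s^2$. The straightforward bound on their total is $\ell\sqrt m$ standard errors. In our application $\ell\approx1/n$ and $m\approx n^t$, so this bound is $n^{t/2-1}$, whereas we need $n^{-1/2}$. In (4), a repeated observation carries a factor $W_s^k$ with $k\ge2$, and this factor has mean zero.

## 4 From Local Comparisons to the Distribution

Let $\psi_i(x)$ be the vector of monomials of degree at most $t-1$ in the spins other than $x_i$, so that $h_i=\psi_i^\top\theta_i$. Its dimension is at most $n^{t-1}$.

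**The algorithm.** Given samples $x^1,\dots,x^m$, draw $W_1,\dots,W_m$. For each $i$, solve (4) with design $\psi_i(x^s)$ and labels $x_i^s$, and set $\hat h_i=\psi_i^\top\operatorname{Re}\hat\theta_i$. If the design is singular, set $\hat h_i=0$. Output $\hat\pi=\pi_{\hat H}$, where
$$\hat H(z)=\sum_{i=1}^n(z_i-1)\,\hat h_i(z^{[i]}),\qquad z^{[i]}=(z_1,\dots,z_{i-1},1,\dots,1). \tag{5}$$
This is a model of order at most $t$. It adds up the estimated log-odds along a chain of comparisons from the all-ones vector to $z$. With the true fields, (5) telescopes to $H(z)-H(\mathbf 1)$.

**Coverage.** The chain passes through configurations of exponentially small probability. The data nevertheless cover all of them.

**Proposition 5.** *There is $C=C(t)$ for which the following holds under Assumptions 1 and 2 with $\eta\le\Lambda^{-C}n^{1-t}$. For every $i$ and every multilinear polynomial $g$ of degree at most $t-1$,*
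$$\sum_A\mathbb E_\pi(\partial_Ag)^2\lesssim\mathbb E_\pi[\sigma_i^2g^2],\qquad \max_zg(z)^2\lesssim n^{t-1}\,\mathbb E_\pi[\sigma_i^2g^2].$$

**Convergence guarantee.**

**Theorem 6.** *There is $C=C(t)$ for which the following holds. Let $\delta\in(0,\frac12]$ and $m\ge\Lambda^Cn^t\ln(2/\delta)$. Suppose Assumptions 1 and 2 hold with $\eta\le\delta/(4m)$. Then the algorithm can be implemented with $\mathrm{poly}(m)$ arithmetic operations, and with probability at least $1-\delta$,*
$$\max\{\mathrm{KL}(\pi\Vert\hat\pi),\ \mathrm{KL}(\hat\pi\Vert\pi)\}\le\Lambda^C\,\frac{n^t\ln(2/\delta)}m .$$

**Corollary 7.** *Let $H$ be as in Proposition 3, and let $\varepsilon,\delta\in(0,\frac12]$. For some $C=C(t,\beta)$,*
$$m=\Big\lceil\frac{n^t}{\varepsilon^2}\exp\Big(C\sqrt{\ln(n/(\varepsilon\delta))}\Big)\Big\rceil$$
*samples give $\mathrm{KL}(\pi\Vert\hat\pi)\le\varepsilon^2$, and hence TV error at most $\varepsilon$. This holds with probability at least $1-\delta$ over the model, the samples and the weights.*

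**Why is no mixing needed?** The argument of [6] transfers error from the comparisons to the target through a coverage coefficient, which is a supremum over all possible errors. Here that coefficient is a Poincaré constant restricted to polynomials, and it can grow with $n$ at low temperature. We instead fix one configuration, show that the error in its energy has small exponential moments, and then average over configurations. The averaging does not depend on the geometry of $\pi$.

## 5 Lower Bounds

**Theorem 8.** *Fix $t\ge2$.*

*(a) There is $c=c(t)>0$ such that the following holds for $n\ge1/c$ and $\varepsilon\le c$. Suppose an estimator has TV error at most $\varepsilon$ with probability at least $2/3$ on every model satisfying the assumptions with $L=\lambda=1$ and $\eta=0$. Then it uses at least $cn^t/\varepsilon^2$ samples.*

*(b) Fix $\beta>0$. Let $H$ be as in Proposition 3, with $H_0=0$ and $\theta_A\sim\mathcal N(0,\beta^2n^{1-t})$ for $|A|=t$. Every estimator $\hat\nu$ based on $m\ge n^t$ samples satisfies*
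$$\mathbb E\,\mathrm{KL}(\pi\Vert\hat\nu)\ge\frac{n^t}m\,e^{-C\sqrt{\ln m}},\qquad C=C(t,\beta).$$

Both parts allow unlimited computation and arbitrary output distributions.

## 6 Conclusion

Reading samples as comparisons, and estimating their log-odds with negligible bias, gives an efficient learner for spin glasses with the optimal exponent at every order and temperature.

The result has several limits. For spin glasses a subpolynomial factor remains, because the local fields are unbounded. The constants grow rapidly with $t$, so the algorithm is not proposed for practical use. We do not claim optimality for the smaller class of bounded-width models with $t\ge3$. Finally, the output is an energy function, and we do not provide a sampler for it.

# Appendix

## A Related Work

**Learning spin models.** Regressing each spin on the others goes back to Besag [8], and it underlies efficient parameter recovery [3, 4, 5, 9]. Fast distributional guarantees for such local estimators have generally been derived from functional inequalities [2, 10]. The cavity argument in Proposition 3 follows Chandrasekaran and Klivans [5]. Lemma 11 extends the kind of variance bound that Chatterjee [11] proved for pseudolikelihood. Risteski and Vuong [12] study the different task of learning a sampler.

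**Bias reduction.** Cancelling bias order by order is the principle of the jackknife [13]. Koltchinskii and Zhilova [14] use an iterated bootstrap to do so when the dimension is almost as large as the sample size. Complex perturbations remove bias in measurement-error models [15], and complex coefficients with positive real part raise the order of splitting methods [16]. The nodes and masses of $W$ are, up to scaling, those of M. Riesz's classical interpolation formula. What we add is their use as random weights in a monotone estimating equation, together with the moment bound of Theorem 4.

## B Theoretical Guarantees

Throughout, "$m$ is large" means $m\ge\Lambda^C$ for a sufficiently large $C(t)$. Constants hidden in $\lesssim$ do not depend on this choice of $C$.

### B.1 Auxiliary Lemmas

We use two standard inequalities.

**(F1) Moment Efron–Stein inequality** [17]. Let $F$ be a function of independent variables $Z_1,\dots,Z_m$. Let $\mathsf D_sF$ be its change when $Z_s$ is replaced by an independent copy $Z_s'$. For $q\ge2$ and a universal $C$,
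$$\|F-\mathbb EF\|_q\le C\sqrt q\,\Big\|\Big(\sum_s|\mathsf D_sF|^2\Big)^{1/2}\Big\|_q .$$
The complex case follows by taking real and imaginary parts.

**(F2) Bernstein's inequality** [18, 19]. Let $X_s$ be independent centered symmetric $d\times d$ matrices with $\|X_s\|\le R$ and $\|\sum_s\mathbb EX_s^2\|\le V$. Then
$$\Pr\Big(\Big\|\sum_sX_s\Big\|\ge r\Big)\le2d\exp\Big(-\frac{r^2}{2V+2Rr/3}\Big).$$
For Euclidean vectors with $|X_s|\le R$ and $\sum_s\mathbb E|X_s|^2\le V$, the same bound holds with prefactor $2$. In that case the sum has $L^q$ norm at most $C(\sqrt{qV}+qR)$.

**Lemma 9.** *The numbers $|w_j|^{-2}$ sum to one, and (3) holds.*

*Proof.* Since $|\omega_j|=1$, we have $|w_j|^{-2}=-\omega_j/w_j^2$. Hence
$$\sum_j|w_j|^{-2}w_j^k=-\sum_j\omega_jw_j^{k-2}.$$
For $2\le k\le N$, this is a combination of the sums $\sum_j\omega_j^r$ with $1\le r\le N-1$, all of which vanish.

The logarithmic derivative of $z^N+1$ at $z=1$, and its derivative, give
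$$\sum_j(1-\omega_j)^{-1}=\frac N2,\qquad \sum_j(1-\omega_j)^{-2}=\frac N2-\frac{N^2}4.$$
Writing $\omega_j=1-(1-\omega_j)$ shows that the sum equals $1$ for both $k=0$ and $k=1$. In particular $|w_j|\ge1$. The remaining claims follow from $|1-\omega_j|^2=2\operatorname{Re}(1-\omega_j)\le4$. ∎

**Lemma 10.** *Identify $\mathbb C$ with $\mathbb R^2$, and let $w,w'$ be values of $W$.*

1. *$G_w(\zeta)=w\tanh\zeta$ when $|\operatorname{Re}\zeta|\le\lambda+1$ and $|\operatorname{Im}\zeta|\le a$.*
2. *The derivative $DG_w$ is bounded and Lipschitz with constants $\lesssim1$, and $|G_w-G_{w'}|\lesssim1$ everywhere.*
3. *$\langle DG_w(\zeta)u,u\rangle\ge\mu|u|^2$ for all $\zeta,u$, where $\mu=\mu_0/4$.*

*Proof.* The map $c_b$ is the identity on $[-b,b]$ and is bounded by $2b$. Its derivative lies in $[0,1]$ and is $1/b$-Lipschitz. Also, $\tanh$ is analytic and bounded by $1$ on $|\operatorname{Im}\zeta|\le\pi/4$. These facts give the first two claims.

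For the third, let $\varrho=w\operatorname{sech}^2\chi(\zeta)$. The identity $\cosh(u+\mathrm iv)=\cosh u\,(\cos v+\mathrm i\tanh u\sin v)$ shows that $\operatorname{sech}^2\chi(\zeta)$ has argument at most $1/(2N)$ in absolute value, and modulus in $[\operatorname{sech}^2(2\lambda+2),2]$. By (3), $\cos(\arg w)\ge1/N$. Therefore $\operatorname{Re}\varrho\ge\mu_0$ and $|\varrho|\le2N$.

Write $u_1=D\chi(\zeta)u$ and $u_2=u-u_1$. Since $D\chi$ is diagonal with entries in $[0,1]$, we have $\langle u_1,u_2\rangle\ge0$. Thus
$$\langle\varrho u_1+Mu_2,\,u\rangle\ge\mu_0|u_1|^2-2N|u_1||u_2|+M|u_2|^2\ge\frac{\mu_0}2\big(|u_1|^2+|u_2|^2\big)\ge\mu|u|^2. \qquad∎$$

**Lemma 11.** *Suppose Assumption 1 holds and, for each $i$, the real function $g_i$ does not depend on $x_i$. Then*
$$\mathbb E_\pi\Big(\sum_i\xi_ig_i\Big)^2\le2(1+L)^2\Big(\sum_i\mathbb E_\pi g_i^2+\sum_{i,j}\mathbb E_\pi(\partial_jg_i)^2\Big).$$

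*Proof.* Conditioning on the spins other than $x_i$ gives, for any $F$ and any $g$ that does not depend on $x_i$,
$$\mathbb E_\pi[\xi_i\,g\,F]=\mathbb E_\pi[\sigma_i^2\,g\,\partial_iF]. \tag{6}$$
We also use the product rule $\partial_i(uv)=u\,\partial_iv+v(x^{\oplus i})\,\partial_iu$, where $v(x^{\oplus i})=v-2x_i\partial_iv$.

Let $F=\sum_j\xi_jg_j$ and $T_{ij}=\partial_i\tanh h_j$. By (6),
$$\mathbb EF^2=\sum_i\mathbb E[\sigma_i^2g_i^2]+\sum_{i\ne j}\mathbb E\Big[\sigma_i^2g_i\big(-T_{ij}g_j+2x_iT_{ij}\,\partial_ig_j+\xi_j\,\partial_ig_j\big)\Big].$$
Let $S_0$ and $S_1$ denote the two sums in the statement. Each row of $J$ has Euclidean norm at most $L$. Since $|\tanh'|,|\tanh''|\le1$, we have $|T_{ij}|\le|J_{ij}|$ and $|T_{ij}-\sigma_j^2J_{ij}|\le J_{ij}^2$. It follows that $\|T\|\le L+L^2$.

The first two terms in the bracket therefore contribute at most $(L+L^2)S_0$ and $2L\sqrt{S_0S_1}$. By (6) applied to spin $j$, the third contributes
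$$\sum_{i\neq j}\mathbb E\big[\sigma_j^2\,\partial_ig_j\,\partial_j(\sigma_i^2g_i)\big].$$
Since $|\partial_j(\sigma_i^2g_i)|\le|J_{ij}||g_i|+|\partial_jg_i|$, this is at most $L\sqrt{S_0S_1}+S_1$. Adding the bounds proves the claim. ∎

### B.2 Proofs for Section 2

*Proof of Proposition 3.* The Hessian of $H_0$ has absolute row sums at most $t\beta$. Let $J'$ be the Hessian of the random part. For fixed $x$ and a unit vector $u$, we have $u^\top J'(x)u=\sum_A\theta_Ac_A$ with $c_A^2\le t^2\sum_{i\ne j\in A}u_i^2u_j^2$. Its variance proxy is at most
$$t^2\beta^2\sum_{k\ge2}n^{1-k}\binom{n-2}{k-2}\le\frac{et^2\beta^2}n.$$
A union bound over $x$ and a $1/4$-net of size $9^n$ gives
$$\Pr\big(\max_x\|J'(x)\|>2r\big)\le2\cdot18^n\exp\Big(-\frac{nr^2}{2et^2\beta^2}\Big). \tag{7}$$
This proves the bound on $L$ with probability at least $1-\delta/2$.

Let $\pi_{-i}$ be the Gibbs measure of the terms that do not contain $i$. Under $\pi$, the spins other than $x_i$ have density proportional to $\cosh h_i\ge1$ with respect to $\pi_{-i}$. Therefore
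$$\pi(|h_i|>\lambda)\le\mathbb E_{\pi_{-i}}\big[e^{|h_i|}\mathbf 1\{|h_i|>\lambda\}\big].$$
The measure $\pi_{-i}$ is independent of the coefficients of $h_i$. At a fixed $x$, the field is a constant of size at most $\beta$ plus a sub-Gaussian variable with proxy $s^2=e\beta^2$. By Cauchy–Schwarz, for $\lambda\ge\beta$ the right side has expectation at most $2\exp(\beta+s^2-(\lambda-\beta)^2/(4s^2))$. Sum over $i$ and apply Markov's inequality. ∎

### B.3 Proofs for Section 3

Put $\phi_s=\mathcal I^{-1/2}\psi_s$ and $Z_s=(W_s,y_s)$. Then
$$|\phi_s|^2\le\ell,\qquad \sum_s\sigma_s^2\phi_s\phi_s^\top=I,\qquad I\preceq\sum_s\phi_s\phi_s^\top\preceq\cosh^2(\lambda)\,I. \tag{8}$$
For $X=X(Z)\in\mathbb C^d$, let $\mathsf DX$ be the real $2d\times m$ matrix with columns $\mathsf D_sX$. If $\|\mathsf DX\|\lesssim1$ always, then (F1) gives
$$\|v^\top(X-\mathbb EX)\|_q\lesssim\sqrt q\,|v|\qquad(v\in\mathbb R^d,\ q\ge2). \tag{9}$$
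The next lemma propagates this operator norm through nonlinear maps.

**Lemma 12 (Chain rule).** *Let $g_r(Z_r,\cdot):\mathbb C\to\mathbb C$ have derivatives with Lipschitz constants $\lesssim1$, and let $Y=\sum_rg_r(Z_r,\phi_r^\top X)\phi_r$. Then*
$$\mathsf D_sY=\mathcal J\,\mathsf D_sX+c_s\phi_s+e_s,\qquad \mathcal J=\sum_r\phi_r\,Dg_r(Z_r,\phi_r^\top X)\,\phi_r^\top .$$
*Here $c_s=g_s(Z_s',u_s')-g_s(Z_s,u_s')$ with $u_s'=\phi_s^\top(X+\mathsf D_sX)$. The matrix $e$ with columns $e_s$ satisfies*
$$\|e\|\lesssim\sqrt\ell\,\|\mathsf DX\|\max_s|\mathsf D_sX|.$$

*Proof.* First replace $X$ by $X+\mathsf D_sX$, and then replace the explicit argument $Z_s$ by $Z_s'$. The second change gives $c_s\phi_s$. Taylor expansion of the first gives $\mathcal J\mathsf D_sX+\sum_r\epsilon_{rs}\phi_r$, with $|\epsilon_{rs}|\lesssim|\phi_r^\top\mathsf D_sX|^2$. By (8),
$$\max_r\sum_s|\epsilon_{rs}|\lesssim\ell\,\|\mathsf DX\|^2,\qquad \max_s\sum_r|\epsilon_{rs}|\lesssim\max_s|\mathsf D_sX|^2.$$
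The operator norm of $(\epsilon_{rs})$ is at most the geometric mean of these two quantities. Another use of (8) finishes the proof. ∎

By (8), the matrix with columns $c_s\phi_s$ has norm $\lesssim\max_s|c_s|$.

*Proof of Theorem 4.* Let $U=\mathcal I^{1/2}(\hat\theta-\theta)$, and define
$$V=\sum_sW_s\xi_s\phi_s,\qquad \mathcal E=\sum_s(1-W_s)\sigma_s^2\phi_s\phi_s^\top .$$
We must show that $\|v^\top(U-V)\|_q\lesssim q\sqrt\ell$ for every real unit vector $v$.

Equation (4) reads $\mathcal Y(U)=0$, where
$$\mathcal Y(X)=\sum_s\big(G_{W_s}(h_s+\phi_s^\top X)-W_sy_s\big)\phi_s .$$
By Lemma 10 and (8), $\mathcal Y$ is $\mu$-strongly monotone. Hence
$$|U-X|\lesssim|\mathcal Y(X)|\qquad\text{for every }X\in\mathbb C^d. \tag{10}$$
In particular, $|U|\lesssim|V|\lesssim\sqrt m$.

**Step 1: fluctuations.** Apply Lemma 12 to the identity $\mathcal Y(U)=0$. Lemma 10 gives $|c_s|\lesssim1$ and $\|\mathcal J^{-1}\|\le1/\mu$. The vector $U+\mathsf D_sU$ solves the resampled equation, so $\mathcal Y(U+\mathsf D_sU)=-c_s\phi_s$. By (10), $|\mathsf D_sU|\lesssim\sqrt\ell$.

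Lemma 12 now gives $\|\mathsf DU\|\lesssim1+\ell\|\mathsf DU\|$. For large $m$ the last term can be absorbed, so deterministically
$$\|\mathsf DU\|\lesssim1,\qquad \max_s|\mathsf D_sU|\lesssim\sqrt\ell. \tag{11}$$

**Step 2: an unbiased polynomial approximation.** Let $P_s(u)$ be the sum of the terms of degrees $2,\dots,K$ in the Taylor series of $\tanh(h_s+u)$. By Cauchy's estimate, the coefficient of $u^j$ in this series is at most $(4/\pi)^j$ in absolute value. Define
$$\rho_s(w,u)=(1-w)\sigma_s^2u-wP_s(u),$$
$$X_0=0,\qquad X_{k+1}=V+\sum_s\rho_s(W_s,\phi_s^\top X_k)\,\phi_s. \tag{12}$$
We claim that
$$\mathbb EX_k=0\qquad(k\le K). \tag{13}$$
The vector $X_k$ is a polynomial with deterministic coefficients in the variables $W_s$ and $W_s\xi_s$. Its total degree is at most $(K+1)^k\le N$. By induction, every monomial contains a factor $W_s\xi_s$.

Thus each monomial has the form $\prod_sW_s^{a_s}\xi_s^{b_s}$, where $b_s\le a_s\le N$ and $b_s\ge1$ for some $s$. Consider such an $s$. If $a_s=1$, then $b_s=1$ and $\mathbb E\xi_s=0$. If $a_s\ge2$, then $\mathbb EW_s^{a_s}=0$. All weights and labels are independent, so (13) follows.

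**Step 3: the approximation stays near the true fields.** Let $\alpha=m^{-1/(8t)}$, so that $\sqrt\ell\le\alpha^2$. Say that an event holds *overwhelmingly* if, for large $m$, it fails with probability at most $\exp(-m^{c})$ for some $c=c(t)>0$. We show that overwhelmingly
$$\max_{k\le K}\max_s|\phi_s^\top X_k|\le\alpha,\qquad \|\mathcal E\|\le\alpha. \tag{14}$$
The second bound follows from (F2) applied to the real and imaginary parts of $\mathcal E$. Both parameters in (F2) are $\lesssim\ell$ by (8), and $d\le m$.

For the first bound, let $\chi_0(u+\mathrm iv)=c_a(u)+\mathrm ic_a(v)$. Define $\tilde X_k$ by (12), with $\rho_s(w,\chi_0(u))$ in place of $\rho_s(w,u)$. The summands $w\xi_s+\rho_s(w,\chi_0(u))$ are now bounded, with bounded Lipschitz derivatives. Lemma 12 gives
$$\|\mathsf D\tilde X_{k+1}\|\lesssim1+\|\mathsf D\tilde X_k\|+\|\mathsf D\tilde X_k\|^2.$$
Since $K$ depends only on $t$, we get $\|\mathsf D\tilde X_k\|\lesssim1$ for $k\le K$. Both $X_k$ and $\tilde X_k$ are always bounded by $m^{C(t)}$.

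Suppose that $\tilde X_k=X_k$ overwhelmingly, as is true for $k=0$. Then (13) and the polynomial bounds give $|\mathbb E\tilde X_k|\le1$. By (9), each $\phi_s^\top\tilde X_k$ is sub-Gaussian with scale $\lesssim\alpha^2$, around a mean of size at most $\alpha^2$. Therefore $\max_s|\phi_s^\top\tilde X_k|\le\alpha\le a$ overwhelmingly. On that event the clipping is inactive, so $\tilde X_{k+1}=X_{k+1}$ overwhelmingly. Induction proves (14).

**Step 4: the bias.** On $|u|\le\alpha$ we have $|P_s'(u)|\lesssim\alpha$. On the event (14), equations (8) and (12) therefore give
$$|X_{k+1}-X_k|\lesssim\alpha\,|X_k-X_{k-1}|\qquad(1\le k\le K).$$
Hence $|X_{K+1}-X_K|\lesssim\alpha^K\sqrt m=m^{-1/2}$.

On the same event, the first part of Lemma 10 applies at $X_K$. Using $\sum_s\sigma_s^2\phi_s\phi_s^\top=I$, we obtain
$$\mathcal Y(X_K)=X_K-X_{K+1}+\sum_sW_sr_s\phi_s,$$
where the Taylor remainders satisfy $|r_s|\lesssim\alpha^{K+1}$. By (8) and (10), $|U-X_K|\lesssim m^{-1/2}$ overwhelmingly. Both vectors are polynomially bounded and $\mathbb EX_K=0$, so
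$$|\mathbb EU|\lesssim m^{-1/2}\le\sqrt\ell. \tag{15}$$

**Step 5: the remainder.** Put $u_s=\phi_s^\top U$ and $v_s=\phi_s^\top v$. Then $\sum_sv_s^2\lesssim1$. By (9), (11) and (15), $\|u_s\|_q\lesssim\sqrt{q\ell}$. Since $\mathcal Y(U)=0$,
$$U-V=\sum_sf_s(W_s,u_s)\,\phi_s,\qquad f_s(w,u)=\sigma_s^2u-G_w(h_s+u)+w\tanh h_s.$$
Here $f_s(w,0)=0$, and $Df_s(w,0)$ is multiplication by $(1-w)\sigma_s^2$.

Apply Lemma 12 to this representation. By (11), $|c_s|\lesssim|u_s|+\ell$ and $\|e\|\lesssim\ell$. Moreover $\mathcal J=\mathcal E+\sum_r\phi_r\Theta_r\phi_r^\top$, where each $\Theta_r$ is a real-linear map of norm $\lesssim|u_r|$. Using (8), (11) and Cauchy–Schwarz,
$$\Big(\sum_s|v^\top\mathsf D_s(U-V)|^2\Big)^{1/2}\lesssim|\mathcal Ev|+\Big(\sum_sv_s^2|u_s|^2\Big)^{1/2}+\ell. \tag{16}$$
The middle term has $L^q$ norm $\lesssim\sqrt{q\ell}$, by the triangle inequality in $L^{q/2}$. For the first term, $\mathbb E|\mathcal Ev|^2\lesssim\ell$, and resampling $Z_s$ changes $|\mathcal Ev|$ by $\lesssim|v_s|\sqrt\ell$. By (F1), its $L^q$ norm is also $\lesssim\sqrt{q\ell}$.

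A final application of (F1) to (16) bounds the centered $L^q$ norm of $v^\top(U-V)$ by $\lesssim q\sqrt\ell$. Its mean is $v^\top\mathbb EU$, which is controlled by (15). ∎

### B.4 Proofs for Section 4

*Proof of Proposition 5.* Assume $g\ne0$. Let $I_j=\sum_{|A|=j}\mathbb E_\pi(\partial_Ag)^2$, and normalize so that $\sum_jI_j=1$. The exact Taylor formula is
$$g(z)=\sum_A\partial_Ag(x)\prod_{k\in A}(z_k-x_k).$$
Apply Cauchy–Schwarz and average over $x\sim\pi$. Doing the same for each $\partial_Bg$ and summing gives
$$\max_z\sum_B(\partial_Bg(z))^2\le C_tn^{t-1}, \tag{17}$$
where $C_t$ depends only on $t$. The exceptional set in Assumption 2 therefore contributes at most $\eta'=C_tn^{t-1}\eta$ to each $I_j$. Outside that set, $\sigma_k^2\ge e^{-2\lambda}$ for every $k$.

For $u=\partial_Bg$, identity (6) gives
$$\sum_k\mathbb E_\pi[\sigma_k^2(\partial_ku)^2]=\mathbb E_\pi\Big[u\sum_k\xi_k\,\partial_ku\Big].$$
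Sum over $|B|=j$, and bound the right side by Cauchy–Schwarz and Lemma 11. This yields
$$I_{j+1}\le\eta'+\kappa_0\sqrt{I_j},\qquad \kappa_0=2t(1+L)e^{2\lambda}.$$

Let $\tau=(8t\kappa_0^2)^{-2^{t-1}}$, and choose $C$ in the statement so that $\eta'\le\tau/2$. If $I_0\le\tau$, induction gives $I_j\le4\kappa_0^2\tau^{2^{-j}}$. Then $\sum_{j<t}I_j\le1/2$, contradicting the normalization. Hence $I_0>\tau$, and
$$\mathbb E_\pi[\sigma_i^2g^2]\ge e^{-2\lambda}(I_0-\eta')\ge e^{-2\lambda}\tau/2.$$
This proves the first claim. The second follows from (17). ∎

*Proof of Theorem 6.* Define
$$A_i=\mathbb E_\pi[\sigma_i^2\psi_i\psi_i^\top],\qquad \hat A_i=\frac1m\sum_s(\sigma_i^2\psi_i\psi_i^\top)(x^s),\qquad B_i=A_i^{-1/2}\hat A_iA_i^{-1/2}-I.$$
Proposition 5 applies because $\eta\le1/m$. It gives $\kappa$ with $1\le\kappa\lesssim1$ such that
$$\psi_i(z)^\top A_i^{-1}\psi_i(z)\le\kappa n^{t-1}\qquad\text{for all }i,z. \tag{18}$$
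Let $\ell=2\kappa n^{t-1}/m$. Since $m\ge n^t$ and $m$ is large, $\ell\in[1/m,m^{-1/(2t)}]$.

**A good event.** Let $\mathcal G_i$ be the event that $\|B_i\|\le1/2$ and $|h_i(x^s)|\le\lambda$ for all $s$. Let $\mathcal G=\bigcap_i\mathcal G_i$. By (F2) and (18), for a universal $c>0$,
$$\Pr(\mathcal G^c)\le m\eta+2n^te^{-c/\ell}\le\delta/2.$$
The event $\mathcal G_i$ does not depend on the $i$th spins of the samples. Conditional on all the other spins, the $i$th spins are independent labels with law (2). Thus Theorem 4 applies conditionally on $\mathcal G_i$, with $\mathcal I=m\hat A_i$.

**The error at one configuration.** Fix $z$, and write
$$\Delta(z)=\hat H(z)-H(z)+H(\mathbf 1),\qquad v_i=(z_i-1)\psi_i(z^{[i]}),\qquad \bar v_i=A_i^{-1/2}v_i.$$
By (18), $|\bar v_i|^2\le2m\ell$. With $S_i=\frac1m\sum_sW_s\xi_i(x^s)\psi_i(x^s)$, equation (5) gives
$$\Delta(z)=\operatorname{Re}\sum_i\Big[v_i^\top A_i^{-1}S_i+v_i^\top(\hat A_i^{-1}-A_i^{-1})S_i+v_i^\top(\hat\theta_i-\theta_i-\hat A_i^{-1}S_i)\Big]. \tag{19}$$
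By Theorem 4, the third term times $\mathbf 1_{\mathcal G_i}$ has $L^q$ norm $\lesssim q\ell$.

For the second term, condition on the spins other than $i$ and apply (F1). On $\mathcal G_i$, its conditional $L^q$ norm is $\lesssim\sqrt{q/m}\,|B_i\bar v_i|$. The vector form of (F2) gives
$$\Pr\big(|B_i\bar v_i|>r|\bar v_i|\big)\le2e^{-cr^2/\ell}\qquad(r\le1/2).$$
On $\mathcal G_i$ we have $|B_i\bar v_i|\le|\bar v_i|/2$, so $\||B_i\bar v_i|\mathbf 1_{\mathcal G_i}\|_q\lesssim\sqrt{q\ell}\,|\bar v_i|$. The second term times $\mathbf 1_{\mathcal G_i}$ therefore also has $L^q$ norm $\lesssim q\ell$.

The first terms must be treated together. Their sum is $\frac1m\sum_sW_sF(x^s)$, where
$$F=\sum_i\xi_ig_i,\qquad g_i=v_i^\top A_i^{-1}\psi_i.$$
By (18), $|g_i|\lesssim n^{t-1}$ and $\mathbb E_\pi[\sigma_i^2g_i^2]=|\bar v_i|^2\lesssim n^{t-1}$. Proposition 5 and Lemma 11 give $\mathbb E_\pi F^2\lesssim n^t$. Also $\mathbb E_\pi F=0$ and $|F|\lesssim n^t$. By (F2), the sum has $L^q$ norm $\lesssim\sqrt{qn^t/m}+qn^t/m$.

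Add the $2n$ remaining terms by the triangle inequality, using $n\ell\lesssim n^t/m$. We obtain $\gamma\lesssim n^t/m$ such that
$$\|\Delta(z)\mathbf 1_{\mathcal G}\|_q\le\sqrt{q\gamma}+q\gamma\qquad\text{for every }z\text{ and every }q\ge2. \tag{20}$$

**From energy to KL divergence.** We evaluate the second-order quantity that appears in [6, 7] at odds ratios, in which the normalizing constants cancel. Let $z,z'\sim\pi$ be independent, and put $\Gamma=2(\Delta(z)-\Delta(z'))$ and $r=e^\Gamma$. By symmetry,
$$Q:=\mathbb E_{z,z'}[r-1-\ln r]=\mathbb E_{z,z'}[\cosh\Gamma-1].$$
Jensen's inequality gives
$$\mathrm{KL}(\pi\Vert\hat\pi)=\ln\mathbb E_\pi e^\Delta-\mathbb E_\pi\Delta\le\ln\mathbb E_{z,z'}\cosh(\Gamma/2)\le Q,$$
$$\mathrm{KL}(\hat\pi\Vert\pi)\le\ln\mathbb E_\pi e^{2\Delta}-2\ln\mathbb E_\pi e^\Delta\le\ln\mathbb E_{z,z'}\cosh\Gamma\le Q.$$
Take $q=\max\{2,\ln(2/\delta)\}$. The assumption on $m$ makes $q\gamma$ smaller than any prescribed universal constant. For fixed $z,z'$, inequality (20) and $k!\ge(k/e)^k$ give
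$$\|(\cosh\Gamma-1)\mathbf 1_{\mathcal G}\|_q\le\sum_{k\ge1}\frac{\|\Gamma\mathbf 1_{\mathcal G}\|_{2kq}^{2k}}{(2k)!}\le\sum_{k\ge1}\big(4e(\sqrt{q\gamma}+q\gamma)\big)^{2k}\lesssim q\gamma.$$
Averaging over $z,z'$ yields $\|Q\mathbf 1_{\mathcal G}\|_q\lesssim q\gamma$. By Markov's inequality, $Q\mathbf 1_{\mathcal G}$ exceeds $e$ times this norm with probability at most $\delta/2$. This proves the error bound.

**Running time.** For one spin, let $\Sigma=\sum_s\psi_s\psi_s^\top$, and let $Y(\vartheta)$ be the left side of (4) evaluated at $\vartheta$. In the norm $|\Sigma^{1/2}\vartheta|$, the map $\Sigma^{-1}Y$ is $\mu$-strongly monotone and $M'$-Lipschitz, with $M'=M+2N$. Hence
$$\vartheta\mapsto\vartheta-(\mu/M'^2)\,\Sigma^{-1}Y(\vartheta)$$
contracts by the factor $\sqrt{1-\mu^2/M'^2}$.

The starting point $0$ is at distance $\lesssim\sqrt m$ from the solution, so $\lesssim\ln m$ iterations reach distance $1/m$. On $\mathcal G$, stopping there changes $\hat H$ by at most $2n\sqrt\ell/m$ at every point, because $\Sigma\succeq m\hat A_i$. This error is absorbed in (20). ∎

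*Proof of Corollary 7.* Apply Proposition 3 and Theorem 6, each with failure probability $\delta/2$, and take $\eta=\delta/(8m)$. The factor multiplying $n^t$ in Theorem 6 is then at most $\exp(C_1\sqrt{\ln(m/\delta)})$, with $C_1=C_1(t,\beta)$. For the stated $m$, we have $\ln(m/\delta)\le(t+3+C)\ln(n/(\varepsilon\delta))$. It suffices to choose $C\ge C_1\sqrt{t+3+C}$. Pinsker's inequality gives the TV bound. ∎

### B.5 Proofs for Section 5

Let $D=\binom nt\ge(n/t)^t$.

*Proof of Theorem 8(a).* Let $\nu$ be uniform on the cube. Put $c_0=9^{-t}/2$ and $b=48\varepsilon/c_0$, which is small when $c$ is small. For $\varsigma\in\{\pm1\}^D$, define
$$H_\varsigma=\frac b{\sqrt D}\sum_{|A|=t}\varsigma_Ax^A,\qquad \pi_\varsigma=\pi_{H_\varsigma}.$$
Choose $\varsigma$ uniformly at random.

- Each $h_i(x)$ has variance proxy $b^2t/n$. By a union bound, all local fields are at most $1$ in absolute value with probability at least $7/8$.
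- By (7) with $\beta^2=b^2n^{t-1}/D$, Assumption 1 holds with $L=1$ with probability at least $7/8$.
- The nonnegative quantity $\mathbb E_\nu e^{2H_\varsigma}-1$ has mean at most $e^{2b^2}-1\le3b^2$. It is at most $12b^2$ with probability at least $3/4$.

Call $\varsigma$ good if all three events hold. At least half of all sign vectors are good. Since $\mathbb E_\nu e^{H_\varsigma}\ge1$, a good vector satisfies
$$\mathrm{KL}(\pi_\varsigma\Vert\nu)\le\ln\mathbb E_\nu e^{2H_\varsigma}\le12b^2.$$
Greedy packing gives at least $e^{D/8}/2$ good vectors at pairwise Hamming distance at least $D/4$.

For two of them, $f=\ln(\pi_\varsigma/\pi_{\varsigma'})$ has degree $t$ and $\mathbb E_\nu f^2\ge b^2$. Bonami's inequality $\mathbb E_\nu f^4\le9^t(\mathbb E_\nu f^2)^2$ and the Paley–Zygmund inequality give $\nu(|f|\ge b/2)\ge c_0$. By Pinsker's inequality, this event has $\pi_\varsigma$-probability at least $c_0/2$. Hence
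$$\mathrm{TV}(\pi_\varsigma,\pi_{\varsigma'})=\tfrac12\mathbb E_{\pi_\varsigma}|1-e^{-f}|\ge c_0b/16=3\varepsilon.$$
A successful estimator therefore identifies $\varsigma$ within the packing. Fano's inequality gives $12b^2m+\ln2\ge\frac23(D/8-\ln2)$, which proves the claim. ∎

*Proof of Theorem 8(b).* Let $\theta$ be the vector of the $D$ top-order coefficients, each of variance $v=\beta^2n^{1-t}$. Reveal the other coefficients to the estimator. Let $\mathsf I_k$ be the mutual information between $\theta$ and $k$ samples, conditional on those coefficients.

The smallest expected KL error from $m$ samples is $\mathsf I_{m+1}-\mathsf I_m$. These increments are nonincreasing, because the samples are conditionally i.i.d. For every $m'>m$, the error is therefore at least $(\mathsf I_{m'}-\mathsf I_m)/m'$.

Efroimovich's inequality (see [20]) bounds the differential entropy of $\theta$ given the data below by $\frac D2\ln(2\pi eD/\mathcal F)$, where $\mathcal F$ is the trace of the Fisher information of the prior plus the expected trace of that of the data. Here $\mathcal F\le D/v+mD$, so
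$$\mathsf I_m\le\tfrac D2\ln(1+vm).$$

To bound $\mathsf I_{m'}$ from below, take $m'=\lceil me^{C'\sqrt{\ln m}}\rceil$ with $C'=C'(t,\beta)$ large. Apply Proposition 3 with $\delta=m'^{-2}$ and $\eta=\delta/(4m')$. Then $\Lambda=e^{O(\sqrt{\ln m'})}$, and the sample-size condition of Theorem 6 holds for $m'$.

Estimate $\theta_A$ by the coefficient of $x^{A\setminus i}$ in $\hat h_i$, for some $i\in A$, clipped to $[-L,L]$. Under Assumption 1, clipping does not increase the error, since $\theta_A$ is a Fourier coefficient of an entry of $J$. By the first inequality in Proposition 5, the vector that extracts this coefficient has $A_i^{-1}$-norm $\lesssim1$. Theorem 4 and the variance of its linear term then give mean squared error $\lesssim1/m'$ on the good events. Their complements have probability at most $2m'^{-2}$, and contribute $\lesssim(1+\beta^2)/m'$ by Cauchy–Schwarz.

Gaussians maximize entropy at a given mean squared error. Thus, for some $C_1=C_1(t,\beta)$,
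$$\mathsf I_{m'}\ge\tfrac D2\ln\big(vm'e^{-C_1\sqrt{\ln m'}}\big).$$
We have $1/v\le m/\beta^2$ and $\ln m'\le(2+C')\ln m$. Taking $C'$ large gives $\mathsf I_{m'}-\mathsf I_m\ge D$. The expected KL error is therefore at least $D/m'$. ∎
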